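# Unweighted set covering problems with bounded hereditary integrality gap, and their transposes

Claude

*Autonomous unpublished manuscript*

## Abstract

The consecutive ones property makes a set covering problem as easy as its linear relaxation, whether it holds for the rows or for the columns. We show that an approximate form of this symmetry holds for all zero-one matrices. Let $\gamma(A)$ be the largest integrality gap of an unweighted set covering problem given by a submatrix of $A$. We prove that $\gamma(A^T)\le e^{O(\gamma(A))}$, which is best possible up to the constant in the exponent. In particular, a class of set systems closed under restriction has $\varepsilon$-nets of size $O(1/\varepsilon)$ if and only if its dual class does.

The proof rests on a characterization by forbidden submatrices. The gap $\gamma$ is bounded on a class of matrices exactly if, for all large $k$, they have no submatrix with all row and column sums between $k$ and $3k$ in which any two rows share at most one column. Unit costs are essential: with arbitrary costs, the gap of $A^T$ cannot be bounded in terms of that of $A$.

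## 1 Introduction

A *cover* of a zero-one matrix $A$ is a set of columns that contains a one in every row. In the *unweighted set covering problem* one looks for a cover with as few columns as possible. The ratio between its size and the value of the linear programming relaxation is the *integrality gap*. Reduction rules and branching delete rows and columns, so it is natural to study the *hereditary gap* $\gamma(A)$, the largest integrality gap of a submatrix of $A$.

Schöbel [Sch05] solves set covering problems by shortest path computations when the ones are consecutive in each row. She does the same for certain decomposable matrices, whose ones are consecutive in each column. Her motivation is that matrices from stop location and crew scheduling tend to be close to these forms. Both forms have gap 1, because total unimodularity is preserved by transposition. This suggests two questions.

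1. Which matrices are close to these ideal cases, in the sense of having a bounded gap?
2. Is it still irrelevant whether the good structure lies in the rows or in the columns?

For gap exactly 1 the answers are classical. By results of Berge [Ber72] and of Fulkerson, Hoffman and Oppenheim [FHO74], $\gamma(A)=1$ holds exactly for the *balanced* matrices. These are the matrices without a square submatrix of odd order having two ones in each row and column, a condition that is invariant under transposition.

Beyond this case, a matrix and its transpose have been treated separately. If each row has at most $d$ blocks of consecutive ones, the gap is at most $d$, see [MSW05]. If each column has at most $d$ blocks, it is $O(\log 2d)$, see [CI19]. In geometry, bounds on the gap correspond to bounds on $\varepsilon$-nets [BG95, ERS05], and transposition exchanges covering points by regions with hitting regions by points. Sufficient conditions for a constant gap are given in [CV07, PR08, CGKS12]. For axis-parallel rectangles the two kinds of nets have worst-case sizes of order $\frac1\varepsilon\log\log\frac1\varepsilon$ and $\frac1\varepsilon\log\frac1\varepsilon$ [AES10, PT13].

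The only general link we know of between $\gamma(A)$ and $\gamma(A^T)$ uses Assouad's bound on the dual VC-dimension [Ass83]. It loses a factor logarithmic in the value of the relaxation, and so gives no bound in terms of $\gamma(A)$ alone.

We answer both questions for unit costs. Call a nonempty zero-one matrix a *$k$-mesh* if it has no $2\times2$ submatrix of ones and all its row and column sums lie between $k$ and $3k$. Let $\rho(A)$ be the largest integer $k$ such that $A$ contains a $k$-mesh. We prove that, with absolute constants $c,C>0$,

$$c\ln\rho(A)\le\gamma(A)\le C\rho(A)^6\ln(2\rho(A))\qquad\text{and}\qquad \gamma(A^T)\le e^{C\gamma(A)} .$$

Thus meshes are to bounded gaps what odd cycles are to gap 1. Every constant bound on the hereditary gap of an unweighted covering problem now gives one for the corresponding hitting problem. For arbitrary costs we show that this implication is false.

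Several ideas in the proofs have earlier sources.

- Placing a net inside each member of a family of almost disjoint sets is a method of Pyrga and Ray [PR08].
- Lower bounds for nets from random subsets of a point-line configuration go back to Balogh and Solymosi [BS18]. Hoshen and Samotij [HS26] obtained the optimal logarithmic bound for lines. Theorem 2 is a statement of the same kind. We prove it in full because we need a bound that does not depend on the size of the mesh.
- Keller and Smorodinsky [KS24] use nets to bound the number of ones in matrices without large all-ones submatrices. Induced subgraphs of high degree without 4-cycles are used for this purpose in [HMST25]. Corollary 2 goes in the opposite direction, from such bounds to nets.
- The weighted example uses the random graph of Pyber, Rödl and Szemerédi [PRS95].

Section 2 collects notation and tools. In Section 3 we construct small covers for matrices without meshes, and in Section 4 we show that a mesh forces a large gap. Section 5 derives the characterization, the transposition theorem and some consequences. Section 6 treats arbitrary costs, and Section 7 concludes.

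## 2 Basic properties

Let $A$ be a nonzero zero-one matrix with row set $\mathcal M$ and column set $\mathcal N$. As in [Sch05] we write

$$\mathcal N_i=\{j\in\mathcal N:a_{ij}=1\},\qquad \mathcal M_j=\{i\in\mathcal M:a_{ij}=1\}.$$

For a vector $x$ and $J\subseteq\mathcal N$, let $x(J)=\sum_{j\in J}x_j$. Submatrices are obtained by deleting and permuting rows and columns. The *graph* of $A$ is the bipartite graph that joins row $i$ to column $j$ when $a_{ij}=1$. Its induced subgraphs correspond to the submatrices.

A matrix is *feasible* if it has at least one row and no zero row. For a feasible matrix let $\tau(A)$ be the minimum size of a cover, and let

$$\tau^*(A)=\min\{x(\mathcal N):Ax\ge\underline1,\ x\ge0\}=\max\{y(\mathcal M):A^Ty\le\underline1,\ y\ge0\}. \tag{1}$$

Then $\tau^*(A)\ge1$. For a matrix without rows we put $\tau=\tau^*=0$. We define

$$\gamma(A)=\max\{\tau(B)/\tau^*(B):\ B\text{ is a feasible submatrix of }A\}.$$

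For $H\subseteq\mathcal N$, the matrix $A-H$ consists of the rows not covered by $H$.

A set $J\subseteq\mathcal N$ is *shattered* if each of its subsets has the form $J\cap\mathcal N_i$. The *VC-dimension* of $A$ is the largest size of a shattered set. Given a probability measure on $\mathcal N$, an *$\varepsilon$-net* is a set of columns covering every row $i$ for which $\mathcal N_i$ has measure at least $\varepsilon$.

**Lemma 1** ([HW87, BEHW89]) *Let $A$ have VC-dimension at most $v$, where $v\ge1$. For every probability measure on $\mathcal N$ and every $0<\varepsilon\le1$ there is an $\varepsilon$-net of size $O(\frac v\varepsilon\ln\frac2\varepsilon)$. An independent sample of this size is such a net with probability at least $1/2$.*

**Lemma 2** *If $A$ contains no $k$-mesh, its VC-dimension is less than $4k^2$.*

Proof: Choose a prime $q$ with $k\le q\le2k$. If $q^2$ columns are shattered, then $A$ contains every matrix with $q^2$ columns and distinct rows. One such matrix is the incidence matrix of the non-vertical lines and the points of $\mathbb F_q^2$. Its row and column sums all equal $q$, and two lines share at most one point, so it is a $k$-mesh. QED

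We use two standard tail bounds. If $X$ is a sum of independent indicators with $\mathbb EX\le\mu\le a$, then

$$\Pr[X\ge a]\le(e\mu/a)^a. \tag{2}$$

If $X=\sum_jX_j$ with independent $X_j\ge0$, and $t>0$, then

$$\Pr[X\le\mathbb EX-t]\le\exp\Big(-\frac{t^2}{2\sum_j\mathbb EX_j^2}\Big). \tag{3}$$

Inequality (3) follows from Markov's inequality for $e^{-\lambda X}$, using $e^{-u}\le1-u+u^2/2$ for $u\ge0$.

## 3 Covering matrices without meshes

The following algorithm tries to lower the value of the relaxation by a constant factor with few columns. It selects rows one at a time and covers everything that overlaps the selected row noticeably. If the value does not drop, the selected rows are almost disjoint and evenly spread, and we will find a mesh in them.

Throughout this section $k\ge4000$ is an integer, and

$$\delta=\frac1{2400},\qquad K=\frac{5k}2,\qquad \eta=\frac1{10K^3}.$$

Note that $K\ge4/\delta$.

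**Algorithm 1**

Input: A feasible matrix $A$ of VC-dimension at most $v$.

Output: A set $H$ of columns with $\tau^*(A-H)\le(1-\delta^2)\tau^*(A)$, or failure.

Step 1. Let $x$ be an optimal solution of the minimization problem in (1). Set $z:=\tau^*(A)$, $N:=\lceil Kz\rceil$, $H:=\{j:x_j\ge1/K\}$ and $t:=1$.

Step 2. If $\tau^*(A-H)\le(1-\delta^2)z$, output $H$ and stop. Otherwise, if $t>N$, stop with failure.

Step 3. Among the rows $i$ of $A-H$ with $x(\mathcal N_i)\le1+\delta$, choose a row $i_t$ minimizing $\sum_{s<t}x(\mathcal N_i\cap\mathcal N_{i_s})$.

Step 4. Restrict $x$ to $\mathcal N_{i_t}$ and normalize it to a probability measure. Add to $H$ an $(\eta/2)$-net for this measure as in Lemma 1. Set $t:=t+1$ and go to Step 2.

For $s<t$ write $o_{st}=x(\mathcal N_{i_s}\cap\mathcal N_{i_t})$.

**Lemma 3** *Step 3 can always be carried out. The selected rows are distinct and satisfy*

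1. *$1\le x(\mathcal N_{i_t})\le1+\delta$, and $x_j<1/K$ for all $j\in\mathcal N_{i_t}$,*
2. *$o_{st}<\eta$ for all $s<t$,*
3. *$\sum_{s<t}o_{st}\le(1+4\delta)(t-1)/z$.*

Proof: When Step 3 is reached, an optimal dual solution $y$ for $A-H$ has value more than $(1-\delta^2)z$. Dual feasibility gives

$$\sum_iy_i\,x(\mathcal N_i\cap J)\le x(J)\qquad\text{for all }J\subseteq\mathcal N. \tag{4}$$

With $J=\mathcal N$ we obtain $\sum_iy_i(x(\mathcal N_i)-1)\le\delta^2z$. All terms are nonnegative, so the rows with $x(\mathcal N_i)>1+\delta$ have total $y$-weight at most $\delta z$. The rows eligible in Step 3 therefore have weight at least $(1-2\delta)z>0$.

Next apply (4) to $J=\mathcal N_{i_s}$ and sum over $s<t$. The $y$-weighted average, over the eligible rows, of the quantity minimized in Step 3 is then at most

$$\frac{(1+\delta)(t-1)}{(1-2\delta)z}\le\frac{(1+4\delta)(t-1)}z .$$

This proves part 3. Part 1 follows from Steps 1 and 3.

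Finally, the net added for $i_s$ covers every row $i$ with $x(\mathcal N_i\cap\mathcal N_{i_s})\ge\eta$, including $i_s$ itself. This gives part 2 and shows that the rows are distinct. QED

**Lemma 4** *If Algorithm 1 fails, then $A$ contains a $k$-mesh with at most $3kz$ rows.*

Proof: In case of failure $N$ rows have been selected. Since $N-1<Kz$, part 3 of Lemma 3 gives

$$\Omega:=\sum_{s<t\le N}o_{st}\le\tfrac12(1+4\delta)KN\le KN. \tag{5}$$

Choose each column with $x_j<1/K$ independently with probability $Kx_j$. Let $G=(V,E)$ be the graph of the submatrix formed by the $N$ selected rows and the chosen columns. By part 1 of Lemma 3,

$$\mathbb E|V|\le N+Kz\le2N,\qquad \mathbb E|E|\ge KN. \tag{6}$$

*Most degrees are close to $K$.* The degree of a row is a sum of independent indicators with mean at most $(1+\delta)K$. Hence

$$\mathbb E\sum_{\text{rows }u}\deg(u)^2\le\big((1+3\delta)K^2+2K\big)N.$$

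Let $d_j$ be the number of selected rows with a one in column $j$. Then $\sum_jx_jd_j\le(1+\delta)N$ and $\sum_jx_jd_j(d_j-1)=2\Omega$. By (5),

$$\mathbb E\sum_{\text{columns }u}\deg(u)^2=K\sum_jx_jd_j^2\le\big((1+4\delta)K^2+2K\big)N.$$

Put

$$D=\sum_{u\in V}(\deg(u)-K)^2=\sum_{u\in V}\deg(u)^2-4K|E|+K^2|V|.$$

The last two estimates, (6) and $K\ge4/\delta$ give

$$\mathbb ED\le(7\delta K^2+4K)N\le8\delta K^2N. \tag{7}$$

*There are few 4-cycles.* Let $Z$ be their number in $G$. By part 2 of Lemma 3 and (5),

$$\mathbb EZ\le\tfrac12K^2\sum_{s<t}o_{st}^2\le\tfrac12K^2\eta\,\Omega\le N/20. \tag{8}$$

*Cleaning.* First delete all vertices whose degree in $G$ exceeds $3k=1.2K$. For $d\ge1.2K$ we have $d\le30(d-K)^2/K$, so this removes at most $30D/K$ edges. Then delete one vertex from each remaining 4-cycle, which removes at most $1.2KZ$ edges. Let $E'$ be the set of surviving edges. Since $k=0.4K$, inequalities (6) to (8) yield

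$$\mathbb E\big(|E'|-k|V|\big)\ge(1-0.1-0.06-0.8)KN>0.$$

Fix an outcome with $|E'|>k|V|$, and delete vertices of degree less than $k$ as long as there are any. Each deletion removes fewer than $k$ edges, so some edges remain.

Only vertices were deleted, so the result is the graph of a submatrix of $A$. It has no 4-cycle, its degrees lie in $[k,3k]$, and it has at most $N\le3kz$ rows. QED

**Theorem 1** *There is an absolute constant $C_1$ with the following property. Let $k\ge4000$ be an integer and $v\ge1$. Let $A$ be a feasible matrix of VC-dimension at most $v$ that contains no $k$-mesh with at most $3k\tau^*(A)$ rows. Then*

$$\tau(A)\le C_1\,v\,k^4\ln k\cdot\tau^*(A).$$

Proof: By Lemma 4, Algorithm 1 returns a set $H$. Step 1 contributes at most $Kz$ columns to it. Step 4 is executed at most $3kz$ times and contributes $O(vk^3\ln k)$ columns each time. Thus $|H|\le\Gamma z$, where $\Gamma=O(vk^4\ln k)$ depends only on $v$ and $k$.

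We show $\tau(A)\le\Gamma z/\delta^2$ by induction on the number of rows. The matrix $A-H$ has fewer rows than $A$, because its relaxation has a smaller value. If it has any rows, it again satisfies the hypotheses. Hence

$$\tau(A)\le|H|+\tau(A-H)\le\Gamma z+\frac\Gamma{\delta^2}(1-\delta^2)z=\frac{\Gamma z}{\delta^2}.$$

QED

The cover in Theorem 1 can be found in expected time polynomial in $k$, $v$ and the size of $A$. Indeed, the nets in Step 4 can be sampled and then verified, and every call of Algorithm 1 removes a row.

## 4 Meshes force a large gap

A mesh may itself have integrality gap 1, so we pass to a submatrix. We keep a random set $S$ of columns, together with the rows that have many ones in $S$. The rows missed by $S$ are plentiful, and every subset of $S$ misses them too. This property is strong enough to exclude all small subsets of $S$ as covers by a union bound.

**Theorem 2** *There are absolute constants $c_2>0$ and $k_0\ge4000$ such that every $k$-mesh with $k\ge k_0$ and $n$ columns has a feasible submatrix $B$ with*

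$$\tau^*(B)\le\frac{4n}k\qquad\text{and}\qquad\frac{\tau(B)}{\tau^*(B)}\ge c_2\ln k.$$

Proof: All notation refers to the mesh. Counting its ones shows that it has at least $n/3$ rows. Put

$$\alpha=\tfrac16\ln k,\qquad p=\alpha/k,\qquad\mu=pn,\qquad\beta=1/900,\qquad\theta=10^{-6}.$$

Then $p\le1/2$, and $\mu\ge\alpha$ because $n\ge k$. Let $S$ contain each column independently with probability $p$. A row $i$ is *heavy* if $|\mathcal N_i\cap S|\ge\alpha/2$.

For row weights $y\ge0$ let $Y=y(\mathcal M)$ and $\ell_j=y(\mathcal M_j)$. With the Euclidean norm we always have

$$kY\le\sum_j\ell_j\le\sqrt n\,\|\ell\|. \tag{9}$$

Call a set $T$ of columns *weak* if there is a nonzero $y\ge0$, supported on rows not covered by $T$, with

$$kY\ge\sqrt{\beta n}\,\|\ell\|. \tag{10}$$

This notion does not depend on $S$, and every subset of a weak set is weak.

*1. The set $S$ is weak with probability at least $\beta$.*

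Row $i$ is missed by $S$ with probability

$$\pi_i=(1-p)^{|\mathcal N_i|}\ge e^{-6pk}=1/k.$$

Let $y_i=1/\pi_i$ if row $i$ is missed, and $y_i=0$ otherwise. Then $\mathbb EY\ge n/3$ and $\mathbb Ey_i^2\le k$.

Two different rows $i,i'\in\mathcal M_j$ share only the column $j$, so $\mathbb E(y_iy_{i'})=1/(1-p)\le2$. Therefore

$$\mathbb E\ell_j^2\le3k\cdot k+2(3k)^2=21k^2.$$

By (9) and the definition of weak sets,

$$kY\le\sqrt n\,\|\ell\|\big(\sqrt\beta+\mathbf 1[S\text{ is weak}]\big).$$

Taking expectations and applying the Cauchy–Schwarz inequality, we get

$$\frac{kn}3\le\sqrt{21}\,kn\Big(\sqrt\beta+\sqrt{\Pr[S\text{ is weak}]}\Big).$$

Since $1/(3\sqrt{21})>1/15=2\sqrt\beta$, the claim follows.

*2. A fixed weak set $T$ is contained in $S$ and covers all heavy rows with probability at most $p^{|T|}e^{-\beta\mu/8}$.*

Fix weights $y$ satisfying (10) for $T$, and put

$$X=\sum_{j\in S}\ell_j=\sum_iy_i\,|\mathcal N_i\cap S|.$$

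Then $\mathbb EX\ge\alpha Y$. If $T$ covers all heavy rows, no row in the support of $y$ is heavy, and so $X\le\alpha Y/2$. By (3) and (10),

$$\Pr[X\le\alpha Y/2]\le\exp\Big(-\frac{\alpha^2Y^2}{8p\|\ell\|^2}\Big)\le e^{-\beta\mu/8}.$$

Moreover $\ell_j=0$ for all $j\in T$. Hence $X$ is independent of the event $T\subseteq S$, which has probability $p^{|T|}$.

*3. The union bound.*

We have

$$\sum_{|T|\le\theta\mu}p^{|T|}\le\theta^{-\theta\mu}\sum_{T\subseteq\mathcal N}(\theta p)^{|T|}\le e^{\theta\mu\ln(e/\theta)}\le e^{\beta\mu/16}.$$

So, except with probability $e^{-\beta\mu/16}$, no weak subset of $S$ of size at most $\theta\mu$ covers all heavy rows. By Chebyshev's inequality, $\Pr[|S|>2\mu]\le1/\mu$.

If $k_0$ is large enough, these two exceptional probabilities sum to less than $\beta$. By step 1 we can then fix an outcome in which $S$ is weak and neither exception occurs.

Let $B$ consist of the heavy rows and the columns in $S$. All subsets of $S$ are weak, so $\tau(B)>\theta\mu$. In particular $B$ has a row, and it is feasible. Giving each column the value $2/\alpha$ shows that $\tau^*(B)\le4\mu/\alpha=4n/k$. The gap of $B$ is thus at least $\theta\alpha/4=(\theta/24)\ln k$. QED

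## 5 The transposed problem

We first obtain the characterization.

**Theorem 3** *There are absolute constants $c,C>0$ such that every nonzero zero-one matrix $A$ satisfies*

$$c\ln\rho(A)\le\gamma(A)\le C\rho(A)^6\ln(2\rho(A)).$$

Proof: The lower bound follows from Theorem 2 if $\rho(A)\ge k_0$, and from $\gamma(A)\ge1$ otherwise.

For the upper bound put $k=\max\{\rho(A)+1,4000\}$. No submatrix of $A$ contains a $k$-mesh. By Lemma 2, Theorem 1 applies with $v=4k^2$ to every feasible submatrix. QED

Since $\rho(A^T)=\rho(A)$, this already bounds $\gamma(A^T)$ in terms of $\gamma(A)$. The next theorem also controls the value of the relaxation.

**Theorem 4** *There is an absolute constant $c>0$ such that, for every feasible matrix $A$, the transpose $A^T$ has a feasible submatrix $B$ with*

$$\tau^*(B)\le12\,\tau^*(A)\qquad\text{and}\qquad\frac{\tau(B)}{\tau^*(B)}\ge c\ln\frac{\tau(A)}{\tau^*(A)}.$$

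*Consequently, $\gamma(A^T)\le e^{\gamma(A)/c}$ for every nonzero zero-one matrix $A$.*

Proof: Let $g=\tau(A)/\tau^*(A)$. If $g\le4C_1k_0^6\ln k_0$, the $1\times1$ matrix $B=(1)$ works, provided $c$ is small enough.

Otherwise let $k\ge k_0$ be the largest integer with $4C_1k^6\ln k<g$. Then $\ln g=O(\ln k)$. By Theorem 1 with $v=4k^2$, one of two cases occurs.

*Case 1: $A$ contains a $k$-mesh with at most $3k\tau^*(A)$ rows.* Its transpose is a $k$-mesh in $A^T$ with at most $3k\tau^*(A)$ columns. Theorem 2 gives the required $B$.

*Case 2: $A$ has VC-dimension more than $4k^2$.* Let $r=\lfloor\log_2(4k^2)\rfloor$. Let $B$ have its rows and columns indexed by the nonzero vectors of $\mathbb F_2^r$, with the inner products modulo 2 as entries. It has distinct rows and fewer than $4k^2$ columns, so it is a submatrix of $A$. Being symmetric, it is also a submatrix of $A^T$.

A cover of $B$ must span $\mathbb F_2^r$, so $\tau(B)\ge r$. Each row has $2^{r-1}$ ones, so $\tau^*(B)<2$. The gap of $B$ is therefore at least $r/2\ge\ln k$.

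For the last assertion, apply the first to each feasible submatrix of $A^T$. QED

### Sharpness

Matrices with $d$ blocks of ones per row already show that the exponential in Theorem 4 is needed. Let the rows of $A$ be all $d$-element subsets of a set of $d^2$ columns. Then $\tau(A)=d^2-d+1$ and $\tau^*(A)=d$, so $\gamma(A)>d-1$. On the other hand, a matrix with at most $d$ ones per column has gap at most $1+\ln d$ [Lov75]. Hence $\gamma(A^T)\le1+\ln d$.

The same bound of Lovász, applied to the meshes in the proof of Lemma 2, shows that the lower bound in Theorem 3 has the right order.

The exponent in the upper bound of Theorem 3 cannot be less than 2. The matrix of all $s$-element subsets of $2s$ columns has gap $(s+1)/2$. A $k$-mesh has at least $k(k-1)+1$ columns, so this matrix has $\rho=O(\sqrt s)$.

### Consequences

Say that a class of matrices has *nets of size $f(\varepsilon)$* if each member has an $\varepsilon$-net of at most this size, for every probability measure on its columns and every $0<\varepsilon\le1$.

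**Corollary 1** *Let $\mathcal C$ be a class of matrices closed under taking submatrices. Suppose that it has nets of size $\frac1\varepsilon g(\frac1\varepsilon)$, where $g$ is nondecreasing. Then the class of its transposes has nets of size $\frac1\varepsilon\exp\big(O(g(\frac{12}\varepsilon))\big)$. In particular, $\mathcal C$ has nets of size $O(1/\varepsilon)$ if and only if the class of its transposes does.*

Proof: Let $B\in\mathcal C$ be feasible. Normalizing an optimal fractional cover and taking $\varepsilon=1/\tau^*(B)$ gives $\tau(B)/\tau^*(B)\le g(\tau^*(B))$.

Now take a transposed matrix with a probability measure on its columns. Let $A$ consist of its rows of measure at least $\varepsilon$; we may assume there are some. Then $\tau^*(A)\le1/\varepsilon$ and $A^T\in\mathcal C$. Theorem 4 gives $c\ln(\tau(A)/\tau^*(A))\le g(12/\varepsilon)$, and every cover of $A$ is an $\varepsilon$-net. QED

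Theorem 3 also turns counting statements into bounds on the gap.

**Corollary 2** *Let $A$ be a nonzero zero-one matrix and $\varphi\ge1$. Under either of the following conditions, both $\gamma(A)$ and $\gamma(A^T)$ are $O(\varphi^6\ln2\varphi)$.*

1. *Every $m\times n$ submatrix of $A$ without a $2\times2$ submatrix of ones has at most $\varphi(m+n)$ ones.*
2. *Every submatrix of $A$ with $n$ columns has at most $\varphi n$ distinct rows with exactly two ones.*

Proof: By Theorem 3 it suffices to show $\rho(A)=O(\varphi)$. Consider a $k$-mesh in $A$ with $m$ rows and $n$ columns, where $k\ge2$.

1. The mesh has at least $k(m+n)/2$ ones, so $k\le2\varphi$.
2. Keep each of its columns with probability $1/k$. A row retains exactly two ones with probability at least $\binom k2k^{-2}(1-1/k)^{3k}\ge1/256$. Such rows are distinct, because two rows of the mesh share at most one column. Taking expectations gives $m/256\le\varphi n/k$. As $m\ge n/3$, we obtain $k\le768\varphi$.

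QED

Condition 2 is of the type used in [CV07, CGKS12] to bound the gap of $A$ itself. It does not pass to $A^T$, as the vertex-edge incidence matrices of complete graphs show.

**Corollary 3** *For every graph $F$ there is a constant $C_F$ such that $\gamma(A)\le C_F$ whenever the graph of $A$ contains no induced subdivision of $F$.*

Proof: By Kühn and Osthus [KO04], there is a number $d_F$ such that every graph of average degree at least $d_F$ contains a 4-cycle or an induced subdivision of $F$. Hence $\rho(A)<d_F$, and Theorem 3 applies. QED

## 6 The weighted case

Let $\gamma_w(A)$ be the supremum of the integrality gaps over all feasible submatrices of $A$ and all positive column costs. The results of [Sch05] on consecutive ones hold for arbitrary costs, so one might expect the same of Theorem 4. This is not the case.

**Theorem 5** *For every positive integer $L$ there is a matrix $A$ with $\gamma_w(A^T)\le301$ and $\gamma_w(A)\ge L/16$.*

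We use a random graph as in [PRS95]. Put $\Delta=202L$, and let $R$ be an even integer that is sufficiently large in terms of $L$. Define

$$n=R^{4^{L+1}},\qquad a_l=R^{4^l},\qquad q_l=n/a_l\qquad(l=1,\dots,L).$$

The matrix $A$ has $n$ rows. Its column set $Q$ is the disjoint union of *levels* $Q_1,\dots,Q_L$ with $|Q_l|=q_l$. Each row has exactly one one in each level, and all these positions are uniform and independent. The graph of $A$ has at most $2n$ vertices.

**Lemma 5** *With positive probability, $A$ has both of the following properties.*

1. *Every subgraph of the graph of $A$ with $s$ vertices, in which the vertices from $Q$ have degree at most $\Delta$, has at most $10s$ edges.*
2. *$\gamma_w(A)\ge L/16$.*

Proof:

1. Fix $1\le s\le2n$ and put $u=2n/s$. Call level $l$ *small* if $q_l\le s/(L\Delta)$, and *large* if $q_l\ge Ls\sqrt u$. By the degree bound, the small levels contribute at most $s$ edges.

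   A level that is neither small nor large satisfies $\sqrt u/(2L)<a_l<L\Delta u/2$. If two levels $l<l'$ did so, we would have $a_l^4\le a_{l'}<2L^3\Delta a_l^2$, which is false for large $R$. So there is at most one such level, and it contributes at most $s$ edges.

   For a fixed set of $s$ vertices, the number of its edges that meet large levels is a sum of at most $sL$ independent indicators. Each has mean at most $1/(L\sqrt u)$. There are at most $(eu)^s$ such sets. By (2), the probability that one of them has $8s$ or more such edges is at most
   $$(eu)^s\Big(\frac e{8\sqrt u}\Big)^{8s}\le2000^{-s}.$$
   Summing over $s$, property 1 fails with probability less than $1/1000$.

2. Fix in advance a half $Q_l'$ of each level, and let $Q'=\bigcup_lQ_l'$. Let $B$ consist of the columns in $Q'$ and the rows having at least $L/4$ ones in $Q'$. Give the columns of level $l$ the cost $1/q_l$. Setting all variables to $4/L$ is a fractional cover of $B$ of cost 2.

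   Let $H\subseteq Q'$ have cost at most $L/8$. Then at least $L/2$ levels satisfy $|H\cap Q_l|\le q_l/4$. With probability at least $4^{-L}$, a given row has its one in $Q_l'\setminus H$ in each of these levels, and outside $Q'$ in all other levels. Such a row belongs to $B$ and is missed by $H$.

   The probability that some such $H$ covers $B$ is therefore at most
   $$2^{Ln/R^4}\exp(-4^{-L}n),$$
   which is less than $1/2$ for large $R$. Outside this event $B$ is feasible and every cover costs more than $L/8$, which gives property 2.

QED

Proof of Theorem 5: Take $A$ as in Lemma 5. Consider a feasible submatrix of $A^T$ with costs $c$ and a fractional cover $x$. From now on, rows, columns and the sets $\mathcal N_i$ refer to this submatrix. Its rows are elements of $Q$, and each of its columns has at most $L$ ones. We build a cover in three stages.

*Stage 1.* Take all columns with $x_j\ge1/100$, at a cost of at most $100\,cx$. Remove them and the rows they cover.

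*Stage 2.* For each remaining row with $x(\mathcal N_i)\ge L$, take its cheapest column and remove the row. That column costs at most $\frac1L\sum_{j\in\mathcal N_i}c_jx_j$, so this stage costs at most $cx$.

*Stage 3.* All remaining rows satisfy $1\le x(\mathcal N_i)<L$. Let $W$ initially be the set of remaining columns. Call a remaining row *active* if $x(\mathcal N_i\cap W)\ge1/2$. We claim that, for every such $W$ or subset of it with an active row, some column of $W$ has ones in at most 100 active rows.

Suppose not, and let $\Phi>0$ be the sum of $x(\mathcal N_i\cap W)$ over the active rows. Then there are at most $2\Phi$ active rows, and $100\,x(W)\le\Phi$. Choose each $j\in W$ independently with probability $100x_j$. In expectation, the graph on the active rows and the chosen columns has at most $3\Phi$ vertices and exactly $100\Phi$ edges.

A row of expected degree $\lambda\le100L$ has expected squared degree at most $\lambda(\lambda+1)\le\lambda\Delta/2$. Deleting the rows of degree more than $\Delta$ removes at most $\sum_i\deg(i)^2/\Delta$ edges, which is at most $50\Phi$ in expectation. So at least $50\Phi$ edges remain in expectation, whereas part 1 of Lemma 5 allows at most $30\Phi$. This proves the claim.

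As long as there is an active row, take a column as in the claim, assign it to the active rows it covers, and remove it from $W$. At the end, each row has been assigned columns of total $x$-value more than $1/2$, and each column has been assigned to at most 100 rows. Taking the cheapest assigned column of every row therefore costs at most $200\,cx$.

Together the three stages give a cover of cost at most $301\,cx$. QED

## 7 Conclusion

For unit costs, meshes are the only obstruction to a bounded hereditary integrality gap. The symmetry between rows and columns, familiar from matrices with consecutive ones, therefore extends to all classes with bounded gap, with an exponential loss that cannot be avoided.

Two questions remain open. The best exponent in the upper bound of Theorem 3 lies between 2 and 6, and we have not determined it. It would also be interesting to describe the obstructions to a bounded gap for arbitrary costs. By Theorem 5, such a description must treat rows and columns differently.
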